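# MINIMIZERS, ELEMENTARY EQUATIONS AND SUPERPOSITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every function defined by a nonsingular system of elementary equations, we characterize the least $k\ge1$ such that it is locally a superposition of algebraic functions and of analytic functions of $k$ variables. We compute this number for the point minimizing a moment of irrational order $c>1$ of at least $\max(3,d+1)$ points in $\mathbb R^d$, and for logistic regression with $d$ covariates and at least $d+3$ observations. For linear regression with an elementary loss whose derivative is transcendental, the number grows linearly with the size of the sample.

Many statistics are defined by minimization, and few are given by formulas. The note *Minimizing moments* [1] shows that an even, strictly convex $F$ is determined, up to scale and an additive constant, by the points $\xi_F(X)$ minimizing $E(F(X-t))$ for two-valued $X$. For $F(x)=|x|^c$ it also computes this point:
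$$\xi_c(X)=\frac{p^ra+q^rb}{p^r+q^r},\qquad r=\frac1{c-1},$$
where $X$ takes the values $a,b$ with probabilities $p,q$. Its authors do not expect such formulas in general.

We will see that for three values and irrational $c$ there is no formula, even if all analytic functions of one variable and all algebraic functions may be used. More generally, we ask how many variables the functions in a formula must have. This is the question of Hilbert's thirteenth problem [3], with algebraic functions given for free. We answer it for all nonsingular systems of elementary equations, with any number of unknowns and with no restriction on how the parameters enter.

Let $f$ be analytic in a domain of $\mathbb C^m$, with coordinates $x=(x_1,\dots,x_m)$. Real analytic functions are extended to a complex neighborhood. A *$k$-formula* for $f$ is a finite list of analytic functions on some subdomain, however small, which contains $f$ and in which every term is one of the following:

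* a constant or a coordinate;
* a root of a polynomial whose coefficients are polynomials in earlier terms, the leading one not vanishing;
* $g(z_1,\dots,z_k)$, where the $z_i$ are earlier terms and $g$ is any analytic function.

Let $\nu(f)$ be the least $k\ge1$ for which $f$ has a $k$-formula.

**Theorem 1.** *Let $c>1$ be irrational and $n\ge\max(3,d+1)$. Let $X$ take the values $a_1,\dots,a_n\in\mathbb R^d$ with probabilities $p_i>0$, and let $\xi_c(X)$ minimize $E|X-t|^c$. Let $f$ be a coordinate of $\xi_c(X)$, or the minimum itself, on a domain of data where $\xi_c(X)$ differs from all $a_i$. If the $p_i$ are fixed, then*
$$\nu(f)=nd-\tfrac12d(d+1)-1 .$$
*If the $p_i$ are variables too, this number increases by $n-1$ when $d\ge2$, and becomes $2n-4$ when $d=1$.*

Thus for a sample nothing can be saved beyond translating, rotating and rescaling it. In the next theorem $M$ is an $n\times d$ matrix with rows $M_i$.

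**Theorem 2.** *Let $n\ge d+3$.*

*(a) Let $\beta(M)$ be the maximum likelihood estimate in logistic regression with fixed responses $y\in\{0,1\}^n$, on a domain of matrices of rank $d$ where it exists. Then $\nu(\beta_j)=d(n-d)$ for every $j$.*

*(b) Let $\beta(M,y)$ be an analytic branch of nondegenerate critical points of $\sum_iF(y_i-M_i\beta)$. If $F'$ is elementary and transcendental near each residual, then for every $j$*
$$d(n-d-2)\le\nu(\beta_j)\le(d+1)(n-d).$$

If instead $F'$ is algebraic near each residual, then $\beta$ is of course algebraic.

Both theorems come from a general one. On naming each of its subexpressions, a nonsingular system of elementary equations takes the form
$$P_i(x,u_1,\dots,u_N,e^{u_1},\dots,e^{u_N})=0,\qquad i=1,\dots,N,\tag{1}$$
with complex polynomials $P_i$. Fix an analytic solution $u(x)$ along which the Jacobian of (1) with respect to $u$ is not identically zero. Let $V$ be the rational span of the $u_i$. Let $\mathbb A$ be the algebraic closure of $\mathbb C(x)$, and $L$ that of $\mathbb C(x,u,e^u)$.

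A *differential field* will always be algebraically closed, contain $\mathbb A$, and be stable under the $\partial_j=\partial/\partial x_j$. Differentiating (1) shows that $L$ is one. For such a field $B$, let $B\langle w\rangle$ be the smallest differential field containing $B$, $w$ and $e^w$. We use the same notation for a set of functions $w$. Put
$$\rho(w/B)=\dim_B\operatorname{span}_B(1,\partial_1w,\dots,\partial_mw)-1 .$$
This is the codimension of the space of vector fields $D=\sum b_j\partial_j$, $b_j\in B$, for which $Dw\in B$.

**Theorem 3.** *Let $k\ge1$. Start with $B=\mathbb A$. As long as $B$ can be enlarged in this way, replace it by $B\langle w\rangle$, where $w\in V$ and $\rho(w/B)\le k$. The process stops after at most $N$ steps. Whatever choices were made, an analytic function $f\in L$ has a $k$-formula if and only if it belongs to the final field $B$.*

For example, the solution of $e^u=x_1u+x_2$ satisfies $x_1\partial_1u+(x_2-x_1)\partial_2u=1$. So one variable is enough, and indeed Lambert's function solves this equation.

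**Remark 1.** For $f\in L$, the proof shows that $\nu(f)$ does not decrease if formulas on real domains may use $C^\infty$ functions $g$. Nor does it decrease if we may adjoin solutions of linear systems $\partial_jy=A_jy$, $j=1,\dots,m$, whose coefficients are earlier terms. This includes indefinite integrals. With continuous $g$ one variable always suffices, by the theorem of Kolmogorov and Arnold.

**Remark 2.** Since algebraic functions are free, nothing is claimed about Hilbert's question for the equation of degree seven, or about $\xi_c$ for rational $c$, which is algebraic.

Ostrowski [6] proved that $\sum x^j/j^y$ has no $1$-formula, using the fact that it satisfies no algebraic differential equation. Our functions do satisfy such equations. Stepanova [9] constructed differentially algebraic functions that are not superpositions of addition and analytic functions of one variable. In statistics, Okamura and Otobe [5] excluded algebraic closed forms for the Cauchy maximum likelihood estimate in samples of size 5, 6 and 7. Closest to Theorem 3 are the theorem of Ritt and Risch [7] that implicitly elementary integrals of elementary functions are elementary, and the study of implicitly elementary functions by Jaoui and Kirby [4]. The forms $\omega$ used below come from Ax [2] and Rosenlicht [8]. The comparison of transcendence degree with rational dimension follows Hrushovski and Zilber [10]. Lemmas 3 and 4 are what connects these tools with superpositions.

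We begin with some algebra. We work in the algebraic closure $\Omega$ of the field of meromorphic functions on a domain. The domain is shrunk without comment, so that any finitely many elements become analytic functions.

If a subfield $K$ is stable under a set of derivations with common kernel $C$, then $K$ and $C$ are linearly disjoint over $K\cap C$. To see this, apply the derivations to a shortest $K$-linear relation among elements of $C$, normalized to have one coefficient equal to $1$.

*Differentials over $K$* are Kähler differentials of $\Omega$ over $K$. Elements are algebraically independent over $K$ exactly when their differentials are linearly independent. The following lemma is [8, Proposition 4], and holds in any field of characteristic zero.

**Lemma 1.** *If $\lambda_s\in K$ are linearly independent over $\mathbb Q$ and $\sum\lambda_s\,dv_s/v_s=dh$ over $K$, then $h$ and all $v_s$ are algebraic over $K$.*

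Put $\omega(w)=d(e^w)/e^w-dw$. This is $\mathbb Q$-linear in $w$.

**Lemma 2.** *Analytic functions $u_1,\dots,u_N$ solve a nonsingular system (1) if and only if, over $\mathbb A$, each $du_i$ lies in the span of the $\omega(u_j)$. These forms then span the differentials of the elements of $L$ over every $K\supset\mathbb A$.*

*Proof.* The linear relations among the $du_i$ and $d(e^{u_i})$ are spanned by the differentials of polynomial relations. Substitute $d(e^{u_i})=e^{u_i}(du_i+\omega(u_i))$ in them. The resulting equations can be solved for $du$ exactly when some $N$ of the polynomials have a nonzero Jacobian. ∎

**Lemma 3.** *Let $K$ be a differential field and $D$ a vector field with coefficients in $K$. Let $y$ be a vector with $Dy=Ay$, where $A$ is a matrix over $K$. Suppose that $v_s$ and $h$ are algebraic over $K(y)$ and*
$$\sum\lambda_s\,Dv_s/v_s=Dh,\tag{2}$$
*where the $\lambda_s\in\mathbb C$ are linearly independent over $\mathbb Q$. Then every $Dv_s/v_s$ belongs to $K$.*

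*Proof.* Adjoin to $\Omega$ a square matrix $Y$ of indeterminates, and put $DY=AY$. Let $K_1$ be the algebraic closure of $K(Y)$, and $K_2$ that of $K_1(y)$. Let $C_1,C_2$ be the kernels of $D$ in these fields.

The entries of $Y^{-1}y$ lie in $C_2$ and contain a transcendence basis $\zeta=(\zeta_1,\dots,\zeta_l)$ of $K_2$ over $K_1$. As $K_1$ and $C_2$ are linearly disjoint over $C_1$, the field $C_2$ is algebraic over $C_1(\zeta)$.

Let $G$ be the group of field automorphisms of $K_2$ that fix $C_2$ pointwise and preserve $K_1$. We claim that its fixed field is $C_2$. A fixed element lies in $K_1C_2$ by Galois theory. Expand it in a basis of $C_2$ over $C_1(\zeta)$. The coefficients lie in $K_1(\zeta)$. Every automorphism of $K_1$ over $C_1$ extends to a member of $G$, and so fixes these coefficients. They therefore lie in $C_1(\zeta)$, which proves the claim.

The $K_1$-derivations $\epsilon_j=\partial/\partial\zeta_j$ of $K_2$ commute with $D$ and with $G$, as one checks on $K_1$ and $\zeta$. Applying them to (2) gives
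$$\sum_s\lambda_s\,\epsilon_jv_s/v_s-\epsilon_jh\in C_2 .$$
Hence, over $K_1$, every $\sigma\in G$ satisfies
$$\sum_s\lambda_s\frac{d(\sigma v_s/v_s)}{\sigma v_s/v_s}=d(\sigma h-h).$$
By Lemma 1, $\sigma v_s/v_s\in K_1$. Thus each $\epsilon_jv_s/v_s$ is fixed by $G$ and lies in $C_2$. It follows that
$$\epsilon_j(Dv_s/v_s)=D(\epsilon_jv_s/v_s)=0$$
for all $j$. So $Dv_s/v_s\in K_1\cap\Omega=K$. ∎

Let $K\subset K'$ be differential fields and $\mathcal D$ a set of vector fields with coefficients in $K$. We call $K'$ *linear along $\mathcal D$* over $K$ if it is algebraic over a field generated by $K$ and by a family of finite-dimensional, $\mathcal D$-stable $K$-subspaces.

**Lemma 4.** *Let $w_1,\dots,w_l$ be a basis of a subspace $V'\subset V$. Let $R\subset\Omega^l$ be the space of linear relations among the $\omega(w_i)$ over a differential field $K'$.*

*(a) If $R\ne0$, then $e^w\in K'$ for some nonzero $w\in V'$. When $K'=\mathbb A$, this $w$ can be taken constant.*

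*(b) If $K'$ is linear along $\mathcal D$ over $K$, then $\dim R\le\dim\Lambda$, where*
$$\Lambda=\{w\in V':\ Dw\in K\text{ for all }D\in\mathcal D\}.$$

*Proof.* Since $\partial_j$ preserves $K'$, it acts on differentials over $K'$ by $\partial_j(a\,db)=(\partial_ja)\,db+a\,d(\partial_jb)$. This action annihilates every $\omega(w)$. So $R$ is stable under all $\partial_j$, and its reduced echelon basis lies in $\mathbb C^l$.

Write a vector $\gamma$ of this basis as $\sum\lambda_sq_s$, with nonzero $q_s\in\mathbb Q^l$ and rationally independent $\lambda_s$. Put $v_s=\exp\sum_iq_{si}w_i$ and $h=\sum\gamma_iw_i$. The relation says that $\sum\lambda_s\,dv_s/v_s=dh$. By Lemma 1, $v_s,h\in K'$.

By the definition of $v_s$ and $h$, equation (2) holds for every vector field. If $K'=\mathbb A$, it follows that $\sum\lambda_s\,dv_s/v_s=dh$ holds over $\mathbb C$ as well, and Lemma 1 makes the $v_s$ constant. This proves (a).

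In case (b), Lemma 3 gives $\sum_iq_{si}w_i\in\Lambda$ for each $s$. So $R$ lies in the span of the coordinate vectors of $\Lambda$. ∎

We say that $V'\subset V$ is a *frame over* a differential field $B\subset L$ if the forms $\omega(w_i)$ of a basis of $V'$ are a basis for the differentials of $L$ over $B$. Then $L$ has transcendence degree $\dim V'$ over $B$.

**Corollary 1.** *Let $V'$ be a frame over $B$, let $\mathcal D$ be a set of vector fields with coefficients in $B$, and let $\Lambda=\{w\in V':\mathcal Dw\subset B\}$. Then $B\langle\Lambda\rangle$ has transcendence degree $\dim\Lambda$ over $B$, and its differentials are spanned by $\omega(\Lambda)$.*

*Proof.* Let $w\in\Lambda$. The line $Be^w$ is $\mathcal D$-stable. So is the $B$-span of $1$ and the derivatives of $w$ up to any given order, because $[D,\partial^\alpha]$ has order at most $|\alpha|$. Thus $B\langle\Lambda\rangle$ is linear along $\mathcal D$.

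By Lemma 4(b), $L$ has transcendence degree at least $\dim V'-\dim\Lambda$ over this field. The degree of this field over $B$ is therefore at most $\dim\Lambda$. The forms in $\omega(\Lambda)$ already span a space of that dimension. ∎

*Proof of Theorem 3.* Each enlargement increases the dimension of $\{w\in V:w,e^w\in B\}$, so the process stops as stated. The rest of the proof has three steps.

Step 1). Call a differential field $B\subset L$ *full* if, for $w\in V$, the conditions $w\in B$ and $e^w\in B$ are equivalent. Either condition implies $\rho(w/B)=0$, so the final field of the process is full. Any $B$ can be made full by adjoining finitely many exponentials and logarithms. If $B$ is full, then every complement $V'$ of $V\cap B$ in $V$ is a frame over $B$, by Lemmas 2 and 4(a).

Step 2). Let $B$ be the final field and $V'$ such a complement. Suppose that some $f\in L\setminus B$ has a $k$-formula. Follow the formula, starting from $K_0=B$. At each term $g(z_1,\dots,z_k)$, adjoin all the functions $(\partial^\alpha g)(z_1,\dots,z_k)$ and take the algebraic closure. This gives a finite chain of differential fields $K_j$, the last of which contains $f$.

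The transcendence degree of $LK_j$ over $K_j$ starts at $\dim V'$ and ends below it. Let $K\subset K'$ be the step at which it first drops. The forms of a basis of $V'$ are then dependent over $K'$.

Let $\mathcal D$ be the space of vector fields over $K$ that annihilate the $k$ arguments used at this step. It has codimension at most $k$ and annihilates all the adjoined functions. So $K'$ is linear along $\mathcal D$ over $K$. Lemma 4(b) gives a nonzero $w\in V'$ with $\mathcal Dw\subset K$, whence $\rho(w/K)\le k$.

No drop has occurred up to $K$, so $K$ and $L$ are algebraically independent over $B$. Since $B$ is algebraically closed, they are linearly disjoint over $B$. As $\partial_jw\in L$, we get $\rho(w/B)=\rho(w/K)\le k$. But $w\notin B$, so the process had not stopped, a contradiction.

This also proves Remark 1. A step that solves a linear system is linear along all vector fields. For a $C^\infty$ formula, replace each term by its Taylor series at one point, and take for $\Omega$ the algebraic closure of the field of fractions of formal power series. The common kernel of the $\partial_j$ is still $\mathbb C$, and the argument is unchanged.

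Step 3). For the converse, a $k$-formula can be extended, on a smaller domain, to contain derivatives, exponentials and logarithms of its terms. It therefore suffices to prove the following. If $B\subset L$ is a differential field algebraic over the terms of a $k$-formula, and $w\in V$ has $\rho(w/B)\le k$, then the formula can be extended to contain $w$.

Enlarging $B$ does not increase $\rho$. By Step 1) we may thus assume that $B$ is full and that $w$ lies in a frame $V'$. Let $\mathcal D$ be the space of vector fields over $B$ with $Dw\in B$. Let $C$ be its kernel in $\Omega$, and let $\Lambda\ni w$ be as in Corollary 1.

The elements of $\Lambda$ whose exponentials lie in $B^*C^*$ form a rational subspace. Take a basis $w_1,\dots,w_s$ of it, and extend this to a basis $w_1,\dots,w_l$ of $\Lambda$. Write
$$e^{w_i}=b_i\zeta_i,\qquad b_i\in B,\quad\zeta_i\in C,\quad i\le s .$$

We claim that $e^{w_{s+1}},\dots,e^{w_l}$ are algebraically independent over the ring $T=B[w_1,\dots,w_l,\zeta_1,\dots,\zeta_s]$. Regard $\mathcal D$-stable $B$-spaces as modules. The members of $\mathcal D$ annihilate the $\zeta_i$ and lower the degree of monomials in the $w_i$. So $T$ is a union of finite-dimensional modules whose composition factors are all isomorphic to $B$.

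For a monomial $v$ in the exponentials in question, the composition factors of $Tv$ are then isomorphic to $Bv$. An isomorphism between $Bv$ and $Bv'$ means that $v/v'\in B^*C^*$, which is impossible for distinct monomials. By the Jordan–Hölder theorem the sum of the spaces $Tv$ is direct. This is the claim.

By Corollary 1, $T$ now has transcendence degree at most $s$ over $B$. The forms $\omega(w_1),\dots,\omega(w_s)$ are independent. Hence they span the differentials of $B(w_i,e^{w_i}:i\le s)$, and all of $T$, including $w$, is algebraic over this field. It remains to find formulas for $w_1,\dots,w_s$.

Put $B'=B(\log b_1,\dots,\log b_s)$ and $\tilde w_i=w_i-\log b_i$. Both $\tilde w_i$ and $e^{\tilde w_i}=\zeta_i$ lie in $C$. Over $B'$, each $d\tilde w_i$ lies in the span of the $\omega(\tilde w_j)$. By linear disjointness the same holds over $C_0=B'\cap C$.

A vector field that annihilates $C_0$ defines a functional on the differentials over $C_0$, and this functional vanishes on every $\omega(\tilde w_j)$. So the vector field annihilates every $\tilde w_i$. Thus the ordinary gradient of $\tilde w_i$ lies in the span of the gradients of elements of $C_0$. This span annihilates $\mathcal D$, so it has dimension at most $k$. By the rank theorem, $\tilde w_i$ is locally an analytic function of at most $k$ elements of $C_0\subset B'$. This gives the required formula. ∎

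For the applications we take differentials over $\mathbb A$. Call a subspace $\Lambda\subset V$ *closed* if $dw$ lies in the span of $\omega(\Lambda)$ for every $w\in\Lambda$. Let $\mathcal S$ be the space of vector fields $D$ over $\mathbb A$ with $DV\subset\mathbb A$.

**Corollary 2.** *If no nonzero element of $V$ is constant, then $V$ is a frame over $\mathbb A$. If, moreover, $0$ and $V$ are the only closed subspaces, then*
$$\nu(f)=\max(1,\,m-\dim\mathcal S)$$
*for every analytic $f\in L\setminus\mathbb A$.*

*Proof.* The first assertion follows from Lemmas 2 and 4(a). Given a nonzero $w\in V$, apply Corollary 1 to the vector fields with $Dw\in\mathbb A$. The resulting $\Lambda$ is closed and contains $w$, so it equals $V$. Hence $\rho(w/\mathbb A)=m-\dim\mathcal S$ for every nonzero $w\in V$. For smaller $k$ the process of Theorem 3 cannot start. Otherwise it reaches $L$. ∎

*Proof of Theorem 1.* Put $t=\xi_c(X)$ and $\kappa=(c-2)/2$, and let
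$$z_i=t-a_i,\qquad R_i=\langle z_i,z_i\rangle,\qquad \ell_i=\log R_i,\qquad s_i=p_iR_i^\kappa .$$
The equation for $t$ is $\sum s_iz_i=0$, that is, $t=\sum s_ia_i/\sum s_i$. Let $V$ consist of the functions
$$w=\sum g_i\ell_i,\qquad g=q+\kappa q',$$
where $q,q'\in\mathbb Q^n$ have sum zero. We identify $w$ with $(q,q')$. Clearly $t\in L$.

Step 1). Write $\omega_i=\omega(\ell_i)$ and $\omega_i'=\omega(\kappa\ell_i)$. The differential of the equation is
$$H\,dt=-\sum s_iz_i(\omega'_i-\kappa\omega_i),\qquad H=\sum s_i\Big(I+2\kappa\frac{z_iz_i^T}{R_i}\Big).$$
For real data $H$ is positive definite, since $1+2\kappa>0$. Using $d\ell_i=2\langle z_i,dt\rangle/R_i-\omega_i$, we get
$$dw=\sum(\kappa\gamma_i-g_i)\,\omega_i-\sum\gamma_i\,\omega_i',\qquad \gamma_i=2s_i\Big\langle z_i,\,H^{-1}\sum_j\frac{g_jz_j}{R_j}\Big\rangle.\tag{3}$$
Here $\sum\gamma_i=0$, so the condition of Lemma 2 holds.

Suppose that $w$ is constant and $g\neq0$. For fixed $p$, the point $(z_i)$ fills an open part of the manifold $\sum p_iR_i^\kappa z_i=0$, of dimension $(n-1)d$. Lagrange's rule gives a vector $\lambda\ne0$ with
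$$2g_iz_i/R_i=s_i\big(\lambda+2\kappa z_i\langle z_i,\lambda\rangle/R_i\big).$$
So all $z_i$ are parallel to $\lambda$, and $s_iz_i=g_i\lambda'$ for a single vector $\lambda'$. Such points depend on only $d$ parameters, a contradiction.

Thus $V$ is a frame of dimension $2(n-1)$. The field $L$ is algebraic over $\mathbb A$ together with the $2(n-1)$ functions $s_i/s_n$ and $\ell_i-\ell_n$. These functions are therefore algebraically independent over $\mathbb A$. Consequently, in rational identities we may treat the ratios of the $s_i$ as free variables.

Step 2). Let $\Lambda$ be closed and contain $w\ne0$. By (3), $(\kappa\gamma-g,-\gamma)\in\Lambda\otimes\mathbb R$ for all $s_i>0$ and all nonzero real vectors $z_i$ with $\sum s_iz_i=0$. We show that the differences of these vectors $\gamma$ span the hyperplane $\sum\gamma_i=0$.

Suppose that $\sum e_i\gamma_i$ is constant, and say $g_1\ne0$. Fix the $s_i$ and nonzero $z_2,\dots,z_n$ with $\sum_{i\ge2}s_iz_i=0$. Take $z_1=\varepsilon\zeta$ with $|\zeta|=1$, and correct $z_2$ by $O(\varepsilon)$ to keep the constraint.

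As $\varepsilon\to0$, the matrix $H$ tends to $H_1=H_0+2\kappa s_1\zeta\zeta^T$. Both $H_0$ and $H_1$ are positive definite, $H_0$ does not depend on $\zeta$, and $H_1^{-1}\zeta$ is a nonzero multiple of $H_0^{-1}\zeta$. The limit of $\varepsilon\sum e_i\gamma_i$ gives
$$\Big\langle\sum_{i\ge2}e_is_iz_i,\ H_0^{-1}\zeta\Big\rangle=0\quad\text{for all }\zeta.$$
Hence $\sum_{i\ge2}e_is_iz_i=0$ for all our choices, and $e_2=\dots=e_n$. A second coordinate of $g$ is also nonzero, and $n\ge3$, so all $e_i$ are equal.

It follows that $(\kappa\gamma,-\gamma)\in\Lambda\otimes\mathbb R$ for every rational $\gamma$ with sum zero. As $\kappa$ is irrational, both $(\gamma,0)$ and $(0,\gamma)$ lie in $\Lambda$. Hence $\Lambda=V$.

Step 3). Let $D\in\mathcal S$. Then $D(\ell_i-\ell_j)\in\mathbb A$, and $D\log(s_i/s_j)=b_i-b_j$ for some $b_i\in\mathbb A$. The vectors $z_i/R_i-z_j/R_j$ span the whole space, because $n\ge d+1$. So the first conditions express $Dt$ as a rational function of $t$ over $\mathbb A$. The second give
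$$Dt=\sum s_i\big(Da_i+b_i(a_i-t)\big)\Big/\sum s_i .$$

This expression is therefore unchanged when we add to $(s_i)$ a vector $\pi$ with $\sum\pi_i=0$ and $\sum\pi_ia_i=0$. Hence every such $\pi$ annihilates both $(b_i)$ and $(Da_i+b_ia_i)$, and these are affine functions of $a_i$. After subtracting a common term from the $b_i$, we have vectors $b,e$ and a matrix $S$ over $\mathbb A$ with
$$b_i=\langle b,a_i\rangle,\qquad Da_i=e+Sa_i-\langle b,a_i\rangle a_i,\qquad Dt=e+St-\langle b,t\rangle t .$$
Consequently
$$\tfrac12D\ell_i=\frac{\langle z_i,(S-a_ib^T)z_i\rangle}{R_i}-\langle b,t\rangle.\tag{4}$$
The differences of these expressions do not depend on $t$.

Let $d\ge2$. The $R_i$ are pairwise coprime polynomials in $t$, so each divides the corresponding numerator in (4). Thus the symmetric part of every $S-a_ib^T$ is scalar. By subtraction, $\langle z,a_i-a_j\rangle\langle b,z\rangle$ is a multiple of $\langle z,z\rangle$, which forces $b=0$. So $D$ moves the $a_i$ by an infinitesimal similarity. It fixes the ratios of the $R_i$ and of the $s_i$, and hence fixes the $p_i$. Conversely, all infinitesimal similarities belong to $\mathcal S$. Thus $\dim\mathcal S=\frac12d(d+1)+1$.

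Let $d=1$. Then (4) gives $D\log(p_i/p_j)=(c-1)b(a_i-a_j)$. For fixed $p$ this means $b=0$, and $\dim\mathcal S=2$. For variable $p$ the third parameter does occur. Indeed, for small $b$ the substitution
$$a_i\mapsto\frac{a_i}{1+ba_i},\qquad t\mapsto\frac t{1+bt},\qquad p_i\mapsto p_i(1+ba_i)^{c-1},$$
followed by normalization of the $p_i$, preserves the equation, and its generator lies in $\mathcal S$. So $\dim\mathcal S=3$.

No coordinate of $t$ is algebraic, by Step 1). Corollary 2 now gives the stated numbers. A formula for $t$ gives one for the minimum. Conversely, the gradient of the minimum with respect to $a_1$ is $-c\,s_1z_1$, from which $t$ is recovered by elementary operations. ∎

For Theorem 2 we need one fact of linear algebra. Orthogonality refers to bilinear forms, and $\psi^\perp$ is taken for the standard one.

**Lemma 5.** *Let $n\ge d+3$, let $W$ be an invertible diagonal matrix, and let $\psi,g\in\mathbb C^n$ be independent, with $\psi^TW^{-1}\psi\ne0$. Let $M$ range over a nonempty open set of solutions of $M^T\psi=0$ on which $H=M^TWM$ is invertible. Then the differences of the vectors $MH^{-1}M^Tg$ span $\psi^\perp$.*

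*Proof.* Give $E=\psi^\perp$ the nondegenerate form $(a,b)=a^TWb$. Our vectors are $Pg_0$, where $g_0\ne0$ is the orthogonal projection of $W^{-1}g$ on $E$, and $P$ is the orthogonal projection on the column space of $M$.

Suppose that $(e,Pg_0)$ is constant for some $e\in E$, and put $Qv=(e,v)g_0+(g_0,v)e$. Then $\operatorname{tr}(QP)$ is constant. Rotating $P$ gives $\operatorname{tr}(J[P,Q])=0$ for all skew operators $J$, so $[P,Q]=0$. Thus $Q$ preserves an open set of $d$-dimensional subspaces and is scalar. Its rank is at most $2<\dim E$, so $Q=0$ and $e=0$. ∎

*Proof of Theorem 2.* (a) Put $u=M\beta$, $\mu_i=e^{u_i}/(1+e^{u_i})$, $W=\operatorname{diag}(\mu_i(1-\mu_i))$ and $H=M^TWM$. The likelihood equation is $M^T(\mu-y)=0$. With $\omega=(\omega(u_i))$, its differential gives
$$du=-MH^{-1}M^TW\omega,\tag{5}$$
so Lemma 2 applies.

The vector $u$ fills an open part of the hypersurface $\sum u_i(\mu_i-y_i)=0$. This is because the column space of $M$ may be any nearby subspace containing $u$ and orthogonal to $\mu-y$. The hypersurface contains no piece of a hyperplane: on such a piece the derivatives of two of the summands, taken at independent arguments, would have a constant ratio. Hence the rational span $V$ of the $u_i$ is a frame of dimension $n$. Counting transcendence degrees, we see that the likelihood equation generates all relations between $\beta$ and $\mu$ over $\mathbb A$.

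Let a closed $\Lambda$ contain $q\cdot u\ne0$. By (5), $WMH^{-1}M^Tq\in\Lambda\otimes\mathbb C$ whenever $M^T(\mu-y)=0$ and $H$ is invertible. Fix a general $\mu$ and vary $M$. By Lemma 5, $\Lambda\otimes\mathbb C$ contains the hyperplane orthogonal to $W^{-1}(\mu-y)$. This hyperplane moves with $\mu$, so $\Lambda=V$.

Let $D\in\mathcal S$. For $\ell\in\mathbb A^n$ with $M^T\ell=0$ we have $\ell^T(DM)\beta=\ell^TDu\in\mathbb A$. The $\beta_j$ are algebraically independent over $\mathbb A$, so $\ell^TDM=0$. Thus $DM=MS$ for a $d\times d$ matrix $S$. All such fields annihilate $u$. So $\dim\mathcal S=d^2$, and Corollary 2 gives (a).

(b) The residual vector $z=y-M\beta$ depends only on the affine subspace $y+M\mathbb C^d$. This subspace has $(d+1)(n-d)$ rational coordinates, which gives the upper bound.

Put $\psi_i=F'(z_i)$, $W=\operatorname{diag}F''(z_i)$ and $H=M^TWM$. The equation is $M^T\psi=0$. The vector $\psi$ is not identically zero, since otherwise $z$ would be constant. Near a point where $\psi\ne0$ we may choose $z$ freely, then any $M$ with $M^T\psi=0$, and then $\beta$. So the $z_i$ are functionally independent.

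Construct $\psi_i$ from $z_i$ by algebraic steps and by transcendental exponentials and logarithms. Let $V_i$ be the rational span of the exponents and logarithms used, and let $E_i$ be the algebraically closed field so obtained. Over $\mathbb C$, the differentials of $E_i$ have as a basis $dz_i$ and the forms of a basis of $V_i$. Thus for $\phi\in E_i$,
$$d\phi=\phi'\,dz_i+\eta(\phi),$$
where $\eta(\phi)$ is a combination of those forms with coefficients depending only on $z_i$. Since $\psi_i$ is transcendental, $\eta_i=\eta(\psi_i)\ne0$.

No nonzero element of $V=\bigoplus V_i$ is constant. Over $\mathbb A$ the equation gives $d\beta=H^{-1}M^T\eta$, where $\eta=(\eta_i)$. Hence Lemma 2 applies, $V$ is a frame, and the $\beta_j$ lie in $L$ and are algebraically independent over $\mathbb A$.

Suppose that some $\beta_j$ has a $k$-formula. By Theorem 3 there is a nonzero $w\in V$ for which the space $\mathcal D$ of vector fields over $\mathbb A$ with $Dw\in\mathbb A$ has codimension at most $k$. Let $\Lambda$ be as in Corollary 1.

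The field $\mathbb A\langle\Lambda\rangle$ contains a sum $\phi=\sum\phi_i$, with $\phi_i\in E_i$, whose gradient $g$ with respect to $z$ is independent of $\psi$. Indeed, take $\phi=w$ unless its gradient is parallel to $\psi$. In that case $\partial w/\partial y_i=g_i$ and $\partial w/\partial M_{ij}=-g_i\beta_j$. So $\beta\in\mathbb A\langle\Lambda\rangle$, and we take $\phi=z_1$.

By Corollary 1,
$$d\phi=\sum\eta(\phi_i)-g^TMH^{-1}M^T\eta$$
lies in the span of $\omega(\Lambda)$. Fix a general $z$ and vary $M$. Lemma 5 applies, since $\psi_i^2/\psi_i'$ is not constant for transcendental $\psi_i$. It shows that the coefficient vectors $f_i\in V_i\otimes\mathbb C$ of the forms $\eta_i/\psi_i$ satisfy $f_i-f_n\in\Lambda\otimes\mathbb C$. Apply a $\mathbb Q$-linear map $\mathbb C\to\mathbb Q$ that annihilates none of the $f_i$. We obtain nonzero $\theta_i\in V_i$ with $\theta_i-\theta_n\in\Lambda$.

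Put $\tau_i=1/\theta_i'(z_i)$. For $D\in\mathcal D$ we have
$$Dz_i=(\alpha_i+D\theta_n)\tau_i,\qquad\alpha_i=D(\theta_i-\theta_n)\in\mathbb A,\qquad\alpha_n=0 .$$
The vector $\tau$ is not in the column space of $M$, because $M$ can vary while $z$ is fixed. Choose $\ell\in\mathbb A^n$ with $M^T\ell=0$ and $\ell^T\tau\ne0$. Consider the linear map
$$D\mapsto(\alpha_1,\dots,\alpha_{n-1},\ \ell^TDy,\ \ell^TDM)\in\mathbb A^{n+d}.$$

On its kernel $(D\theta_n)\,\ell^T\tau=\ell^TDz=0$, so $Dz=0$. Then $Dy-(DM)\beta$ lies in the column space of $M$. By the independence of the $\beta_j$, so do $Dy$ and all columns of $DM$. The kernel therefore has dimension at most $d(d+1)$, and
$$k\ \ge\ n(d+1)-(n+d)-d(d+1)\ =\ d(n-d-2).\qquad∎$$

**References**

[1] *Minimizing moments*, the note from which this paper starts.

[2] J. Ax, On Schanuel's conjectures, *Ann. of Math.* 93 (1971), 252–268.

[3] D. Hilbert, Mathematical problems, *Bull. Amer. Math. Soc.* 8 (1902), 437–479.

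[4] R. Jaoui and J. Kirby, Integration in finite terms and exponentially algebraic functions, arXiv:2510.26248.

[5] K. Okamura and Y. Otobe, Characterizations of the maximum likelihood estimator of the Cauchy distribution, arXiv:2104.06130.

[6] A. Ostrowski, Über Dirichletsche Reihen und algebraische Differentialgleichungen, *Math. Z.* 8 (1920), 241–298.

[7] R. H. Risch, Implicitly elementary integrals, *Proc. Amer. Math. Soc.* 57 (1976), 1–7.

[8] M. Rosenlicht, On Liouville's theory of elementary functions, *Pacific J. Math.* 65 (1976), 485–492.

[9] M. A. Stepanova, Analytic complexity of differential algebraic functions, *Sb. Math.* 210 (2019), 1774–1787.

[10] B. Zilber, Pseudo-exponentiation on algebraically closed fields of characteristic zero, *Ann. Pure Appl. Logic* 132 (2005), 67–95.
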